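# Minimizing the noise of a split random catalog by coupling its subcatalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split Landy–Szalay estimator counts random–random pairs within subcatalogs of the random catalog, and data–random pairs with their union. The subcatalogs are normally independent, but the estimator does not require this. We ask how far the variance can be lowered if each subcatalog remains exactly Poissonian while different subcatalogs are correlated. For couplings of finite range and large separations, we show that the random–random noise cannot be reduced, and that the data–random noise is an electrostatic energy of the union. Let $x$ be the bin width divided by the radius of the sphere that holds one random point on average. For $x\le1$ the data–random variance can be multiplied by a factor as small as $1-\alpha_{\rm J}x+x^3/8$, and no smaller. Here $\alpha_{\rm J}$ is the ground-state constant of the classical electron gas (jellium), which lies between 0.8959 and 0.9. The limit is approached as the number of subcatalogs grows, by splitting pieces of a jellium ground state into Poisson catalogs. For $x\le3/2$, nearly the same bound holds for every reference catalog in a periodic box, including glasses and low-discrepancy sets, on average over separations. We also give a simple coupling that obtains much of the gain without extra pair counting.

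**Key words.** large-scale structure of Universe – methods: statistical – methods: analytical

## 1. Introduction

The galaxy two-point correlation function $\xi(r)$ carries the baryon acoustic feature and is a principal product of redshift surveys. It is usually measured with the estimator of Landy & Szalay (1993), which combines pair counts $DD$, $DR$, and $RR$ from a data catalog $D$ and a random catalog $R$. The random catalog adds noise of its own and is therefore made $M_{\rm r}\gg1$ times larger than the data catalog.

Keihänen et al. (2019; hereafter K19) analyzed the split method, in which $R$ consists of $M_{\rm s}$ independent subcatalogs and $RR$ pairs are counted only within each of them. For $\xi\to0$ they found the added variance

$$\Delta{\rm var}=vp,\qquad v=\frac{2}{M_{\rm r}}+\frac{M_{\rm s}}{M_{\rm r}^2},\tag{1}$$

where $p$ is the Poisson variance of the data pairs. The first term comes from $DR$ and the second from $RR$. The best choice at fixed cost is $M_{\rm s}=M_{\rm r}$ (see also Slepian & Eisenstein 2015), and $M_{\rm s}=M_{\rm r}=50$ is the Euclid baseline (Euclid Collaboration 2025).

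Later work lowered the noise by abandoning Poisson sampling, in favor of glasses (Dávila-Kurbán et al. 2021; Schulz 2023) or low-discrepancy sequences (Kerscher 2022). The internal pair counts of such catalogs are biased, so the estimator must be modified. The gains were established numerically. To our knowledge the largest possible gain has not been determined: the classical bounds on counts in spheres (Beck 1987; Gabrielli et al. 2002) fix only a scaling exponent.

The split method contains an unused freedom. The mean of the split $RR$ count depends on each subcatalog separately, while the noise in $DR$ depends only on their union. We may therefore keep every subcatalog Poissonian and choose their joint distribution, as in antithetic sampling (Hammersley & Morton 1956). How much can be gained in this way?

In this work we answer that question for couplings of finite range. Let $n_{\rm r}$ be the density of the random catalog and $\Delta$ the bin width, and define

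$$a:=\left(\frac{3}{4\pi n_{\rm r}}\right)^{1/3},\qquad x:=\frac{\Delta}{a}.\tag{2}$$

The tests of K19 have $x=0.63$. We show that at large separations the second term of Eq. (1) cannot be reduced, and that for $x\le1$ the best factor multiplying the first term is

$$\varphi_*=1-\alpha_{\rm J}x+\frac{x^3}{8},\tag{3}$$

where $-\alpha_{\rm J}/a$ is the ground-state energy per particle of jellium.

We use several known ideas. Torquato & Stillinger (2003) wrote the minimization of counts-in-spheres variance as a ground-state problem for an overlap potential. Our lower bounds use the charge smearing of Onsager (1939) and Lieb & Narnhofer (1975). We also adapt Lieb's argument that the charges of a jellium ground state stay apart, and the randomly placed "floating" crystal; see Lewin et al. (2019) for references on both.

In Sect. 2 we derive the variance and relate it to jellium. In Sect. 3 we find the optimum, and in Sect. 4 we give a practical coupling. We conclude in Sect. 5. The longer proofs are in Appendix A.

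## 2. Theoretical results: variance with coupled subcatalogs

### 2.1. General derivation

We abbreviate $M:=M_{\rm s}$. A *coupling* is a family $R^1,\dots,R^M$ of homogeneous Poisson processes of density $n'=n_{\rm r}/M$, with any joint distribution. Their union is $R$. The data have constant mean density $n_{\rm d}=n_{\rm r}/M_{\rm r}$ and are independent of the random points.

Fix a bin with center $r>\Delta/2$. Let $H(\mathbf y,\mathbf y')=1$ if both points lie in the survey volume $W$ and their separation is within $\Delta/2$ of $r$, and let $H=0$ otherwise. We write $G:=\iint H$ and $(f,Hf'):=\iint H\,df\,df'$. Viewing catalogs as sums of point masses, the normalized counts are

$$dd=\frac{(D,HD)}{n_{\rm d}^2},\qquad dr=\frac{(D,HR)}{n_{\rm d}n_{\rm r}},\qquad rr=\frac1M\sum_\mu\frac{(R^\mu,HR^\mu)}{n'^2}.\tag{4}$$

We normalize by mean densities, whereas K19 fix the catalog sizes. The expectation values of the counts do not depend on the coupling.

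The estimator is $\hat\xi=(dd-2\,dr+rr)/rr$. If the subscript $\infty$ denotes an infinite random catalog, then

$$\hat\xi-\hat\xi_\infty=\frac{-2(dr-dr_\infty)+(1-\hat\xi_\infty)(rr-G)}{rr}.\tag{5}$$

We work to the same order as Eq. (1). That is, we define the error $\varepsilon$ by replacing $1-\hat\xi_\infty$ with 1 and the denominator with $G$, and we set $\Delta{\rm var}:=\langle\varepsilon^2\rangle$. All results below concern this quantity.

Let $\delta_D=D/n_{\rm d}-1$, $\delta_R=R/n_{\rm r}-1$, and $\delta^\mu=R^\mu/n'-1$. The terms $(1,H\delta_R)$ cancel between $dr$ and $rr$, leaving

$$G\varepsilon=-2(\delta_D,H\delta_R)+\frac1M\sum_\mu Q^\mu,\qquad Q^\mu:=(\delta^\mu,H\delta^\mu).\tag{6}$$

Thus the cancellation of edge terms found by K19 holds for every coupling. The Poisson property gives $\langle Q^\mu\rangle=0$ and $\langle(Q^\mu)^2\rangle=2G/n'^2$. The two terms of Eq. (6) are uncorrelated because $\langle\delta_D\rangle=0$. With $p:=2/(n_{\rm d}^2G)$ we obtain

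$$\Delta{\rm var}=\left(\frac{2\varphi_W}{M_{\rm r}}+\frac{\psi_WM}{M_{\rm r}^2}\right)p,\tag{7}$$

where

$$\varphi_W:=\frac{n_{\rm d}n_{\rm r}}{G}\big\langle(\delta_D,H\delta_R)^2\big\rangle,\qquad \psi_W:=\frac{n'^2}{2GM}\sum_{\mu,\nu}\langle Q^\mu Q^\nu\rangle.\tag{8}$$

Unless stated otherwise the data are Poissonian. Independent subcatalogs then give $\varphi_W=\psi_W=1$. Clustering with a nonnegative power spectrum adds a nonnegative term to $\varphi_W$, so our lower bounds also hold for such data.

### 2.2. Local couplings and the Coulomb kernel

We call a coupling *local* if its distribution is invariant under a three-dimensional lattice of translations, and its restrictions to regions more than some distance $\ell$ apart are independent. We place a local coupling on the survey with a uniformly random shift and orientation.

In the frame of the catalog, write

$$\langle\delta^\mu(d\mathbf y)\,\delta^\nu(\mathbf y+d\mathbf s)\rangle=\frac{d\mathbf y}{n'}\,C_{\mu\nu}(\mathbf y;d\mathbf s),\tag{9}$$

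and let $C_{\mu\nu}(d\mathbf s)$ be the average over $\mathbf y$. This is a finite signed measure on $|\mathbf s|\le\ell$, and $C_{\mu\mu}$ is the unit mass $\delta_0$ at the origin. The Fourier transform of $C:=M^{-1}\sum_{\mu,\nu}C_{\mu\nu}$ is the structure factor $S(\mathbf k)\ge0$ of the union.

The *large-scale limit* means $W=TW_1$ and $r=Tr_1$ with $T\to\infty$, at fixed $\Delta$ and fixed coupling. Here $W_1$ is a bounded open set whose boundary has zero volume and which contains two points at distance $r_1$. We do not assume that $r$ is small compared with the survey.

The kernel that governs this limit is

$$K(s):=\begin{cases}1-\dfrac{s}{2\Delta},&s\le\Delta,\\[2mm] \dfrac{\Delta}{2s},&s\ge\Delta.\end{cases}\tag{10}$$

It satisfies $-\nabla^2K=2\pi\Delta\,\sigma$, where $\sigma$ is the probability density equal to $1/(2\pi\Delta^2s)$ for $s<\Delta$ and zero elsewhere. Hence, with ${\rm sinc}\,u=\sin u/u$,

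$$\hat K(k)=\frac{2\pi\Delta}{k^2}\,{\rm sinc}^2\frac{k\Delta}{2}\ge0.\tag{11}$$

We write $\int_{\mathbf k}$ for $\int d^3k/(2\pi)^3$, so that $\int_{\mathbf k}\hat K=1$.

**Result 1.** *For a local coupling, $\varphi_W$ and $\psi_W$ have the large-scale limits*

$$\varphi=\int K\,dC=\int_{\mathbf k}\hat KS,\qquad \psi=1+\frac1M\sum_{\mu\ne\nu}\int_{\mathbf k}\hat K\,|\hat C_{\mu\nu}|^2\ \ge1.\tag{12}$$

*If the data have an isotropic integrable correlation function with power spectrum $P(k)$, then $\varphi$ is replaced by*

$$\varphi_{\rm cl}=\int_{\mathbf k}\hat KS\,(1+n_{\rm d}P).\tag{13}$$

The proof is in Appendix A.1. The Coulomb form comes from Archimedes' theorem: a slab of thickness $\Delta$ cuts the fraction $\Delta/2s$ out of a sphere of radius $s$. For $S=1$, the term containing $P$ corresponds to the $q^{\rm r}$ term of K19.

### 2.3. Periodic patterns and jellium

We first minimize $\varphi$ without the Poisson constraint. Let $X$ be a periodic pattern with points $\mathbf y_1,\dots,\mathbf y_N$, not necessarily distinct, in a cube of volume $L^3=N/n_{\rm r}$. Put $\hat\rho(\mathbf k)=\sum_je^{-i\mathbf k\cdot\mathbf y_j}$. The analog of Eq. (12) is

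$$\varphi(X):=\frac1{NL^3}\sum_{\mathbf k\neq0}\hat K(k)\,|\hat\rho(\mathbf k)|^2=\frac1N\sum_{i,j}K_L(\mathbf y_i-\mathbf y_j),\tag{14}$$

where $\mathbf k\in(2\pi/L)\mathbb Z^3$ and $K_L(\mathbf s):=L^{-3}\sum_{\mathbf k\ne0}\hat Ke^{i\mathbf k\cdot\mathbf s}$. We define $\varphi_*:=\inf\varphi(X)$, taken over all $N$ and $X$. By scaling, it depends only on $x$.

Let $\Phi_L$ be the periodic Coulomb potential with zero mean. Near the origin, $\Phi_L(\mathbf s)=1/s+c_0/L+o(1)$ for a constant $c_0$. The jellium energy per particle is

$$E(X):=\frac1{2N}\sum_{i\ne j}\Phi_L(\mathbf y_i-\mathbf y_j)+\frac{c_0}{2L},\qquad \inf_{N,X}E(X)=:-\frac{\alpha_{\rm J}}{a}.\tag{15}$$

Repeating a pattern in a larger cube does not change $E$, so the infimum is also the large-$N$ limit of the minimum. That limit equals the usual thermodynamic ground-state energy (Lewin et al. 2019, Theorem 1; Cotar & Petrache 2017).

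The body-centered cubic (bcc) lattice has $E\simeq-0.89593/a$ (Coldwell-Horsfall & Maradudin 1960), and Lieb & Narnhofer (1975) proved $\alpha_{\rm J}\le0.9$. The bcc lattice is optimal among Bravais lattices (Muratov & Novaga 2026). Its optimality among all patterns is Wigner's conjecture, which we do not assume.

**Result 2.** *For $x\le1$ and every $N$, the functions $\varphi(X)$ and $E(X)$ have the same minimizers, and Eq. (3) holds. For $x\le3/2$,*

$$F(x):=1-\frac{9x}{10}+\frac{x^3}{8}\ \le\ \varphi_*\ \le\ \varphi({\rm bcc})\ \le\ 1-0.8959\,x+\frac{x^3}{8}.\tag{16}$$

*Proof.* Write $K=\Delta/2s-w$, where $w=(\Delta-s)^2/(2\Delta s)$ for $s<\Delta$ and $w=0$ otherwise. Then $n_{\rm r}\int w=\pi n_{\rm r}\Delta^3/6=x^3/8$. Periodizing gives, for distinct points,

$$\varphi(X)=1+\Delta\cdot E(X)+\frac{x^3}{8}-\frac1N\sum_{i=1}^N\ \sum_{\mathbf y\in X\setminus\{\mathbf y_i\}}w(\mathbf y-\mathbf y_i),\tag{17}$$

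where the inner sum includes periodic images. Since $w\ge0$, the upper bound in Eq. (16) follows.

Now let $x\le1$, and let $X$ minimize the continuous function $\varphi$ at fixed $N$. We show that its points are at least $a$ apart. This is clear for images of the same point, since $L>a$.

The point $\mathbf y_i$ minimizes $U(\mathbf y):=\sum_{j\ne i}K_L(\mathbf y-\mathbf y_j)$. Let $\mathbf z$ be any image of another point, and put $V(s):=K(s)+\pi\Delta n_{\rm r}s^2/3$. Then

$$-\nabla^2U\ \ge\ 2\pi\Delta\,[\sigma(\mathbf y-\mathbf z)-n_{\rm r}]=-\nabla^2V(|\mathbf y-\mathbf z|).$$

So $U-V$ is continuous and superharmonic, and its minimum over the ball $|\mathbf y-\mathbf z|\le a$ is attained at a boundary point $\mathbf y_*$. Because $\Delta\le a$,

$$V'(s)=-\frac{\Delta}{2s^2}\left[\min\left(1,\frac{s^2}{\Delta^2}\right)-\frac{s^3}{a^3}\right]<0\qquad\text{for }0<s<a.$$

Hence $U(\mathbf y)>U(\mathbf y_*)$ throughout the open ball, which therefore cannot contain $\mathbf y_i$.

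The last term of Eq. (17) thus vanishes at every minimizer of $\varphi$. For all other patterns, $\varphi\le1+\Delta\cdot E+x^3/8$. The two functions therefore have the same minimizers, and Eq. (3) follows.

For the lower bound, Appendix A.2 constructs for $x\le3/2$ a continuous function $g\ge0$ of compact support with $\hat g\le\hat K$ and $g(0)-n_{\rm r}\hat g(0)=F(x)$. Poisson summation gives

$$\varphi(X)\ge\frac1{NL^3}\sum_{\mathbf k\ne0}\hat g\,|\hat\rho|^2=\frac1N\sum_{i=1}^N\sum_{\mathbf y\in X}g(\mathbf y-\mathbf y_i)-n_{\rm r}\hat g(0)\ge F(x).\tag{18}$$

This completes the proof. ∎

The two ends of Eq. (16) differ by less than 0.007. At $x=3/2$ they are 0.072 and 0.078, which corresponds to a thirteenfold reduction of the $DR$ variance.

## 3. Optimal coupling

### 3.1. Splitting a template into Poisson subcatalogs

A crystal cannot serve directly as a random catalog, because its pair separations are discrete. The split removes this obstacle.

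Divide space into cubic cells of side $b$. A *template* is a random set of at most $M$ points in a cell, with uniform mean density and mean number $m<M$. Put $\lambda:=-\ln(1-m/M)$. Independently in each cell, we do the following:

1. Draw the template.
2. Assign its points to distinct subcatalogs, uniformly at random.
3. For each template point, draw $J$ from the Poisson distribution of mean $\lambda$ conditioned on $J\ge1$. Add $J-1$ independent uniform points of the cell to the same subcatalog.

A given subcatalog receives at most one template point. It receives one in a subset $A$ of the cell with probability $(m/M)|A|/b^3$. It is therefore empty in the cell with probability $e^{-\lambda}$, and otherwise consists of $J$ independent uniform points.

Each subcatalog is thus exactly a Poisson process of density $\lambda/b^3$, and the coupling is local. For $m\ll M$ the added points are rare, and the union is close to the template.

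### 3.2. The least attainable variance

Our main result is that the Poisson constraint costs nothing when the number of subcatalogs is large.

**Result 3.** *Fix $n_{\rm r}$ and $\Delta$, with any value of $x$. Every local coupling has $\varphi\ge\varphi_*$ and $\psi\ge1$. Conversely, for every periodic pattern $X$ of density $n_{\rm r}$, there are local couplings with*

$$\varphi=\varphi(X)+O(M^{-1/4}),\qquad\psi=1+O(M^{-1/4})\qquad(M\to\infty).\tag{19}$$

The lower bound is proved in Appendix A.3. The converse is proved in Appendix A.4, using a randomly shifted and rotated piece of $X$ as the template.

For $M_{\rm s}=M_{\rm r}$ and $x\le1$, the value $M_{\rm r}v=3$ of K19 is therefore replaced by

$$M_{\rm r}v\ \ge\ 3-2\alpha_{\rm J}x+\frac{x^3}{4},\tag{20}$$

which is sharp as $M_{\rm s}\to\infty$ at fixed $x$. The bcc template attains this limit if and only if the bcc lattice has the least jellium energy. Determining the best constant is thus the same problem as determining that energy.

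The preferred split changes as well. The cost of the $DR$ and $RR$ counts is proportional to $2M_{\rm r}+M_{\rm r}^2/M_{\rm s}$. For given $\varphi$ and $\psi=1$, the Cauchy–Schwarz inequality shows that its product with $v$ is at least $(1+2\sqrt\varphi)^2$, with equality at $M_{\rm s}=M_{\rm r}\sqrt\varphi$.

For clustered data, the same couplings make $\varphi_{\rm cl}$ converge to the sum in Eq. (14) with $\hat K$ replaced by $\hat K(1+n_{\rm d}P)$ (Appendix A.4). For the bcc lattice only wavenumbers $k\ge4.37/a$ then contribute, so large-scale clustering drops out of the added variance.

### 3.3. Finite split factors and other reference catalogs

**Result 4.** *Let $x\le3/2$.*

*(i) Every local coupling of $M$ subcatalogs satisfies*

$$\varphi\ge F\big(x\,(1-1/M)^{1/3}\big).\tag{21}$$

*(ii) There is an absolute constant $A_0$ with the following property. Let $r_0\ge A_0a$, and let the survey be a periodic box of side $L>4r_0+\Delta$. Replace $R$ by any catalog of $N=n_{\rm r}L^3$ points and $rr$ by any quantity, jointly independent of the data. Then $\Delta{\rm var}\ge2p\,\varphi_W/M_{\rm r}$. The mean of $\varphi_W$ over bin centers $r_0\le r\le2r_0$, weighted by shell volume, satisfies*

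$$\overline{\varphi_W}\ge\left(1-\frac{A_0a}{r_0}\right)F(x).\tag{22}$$

To prove (i) for $M\ge2$, note that pair densities are nonnegative, so $C_{\mu\nu}\ge-n'd\mathbf s$. Hence $C\ge\delta_0-\tilde n\,d\mathbf s$, with $\tilde n=n_{\rm r}(1-1/M)$. Taking the function $g$ that belongs to the density $\tilde n$, and using $S\ge0$, we get

$$\varphi\ge\int g\,dC\ge g(0)-\tilde n\,\hat g(0),$$

which is Eq. (21). For $M=1$ both sides equal 1, so the gain exists only because the catalog is split.

Part (ii) is proved in Appendix A.5. It needs neither locality nor Poisson subcatalogs, and so it covers glasses, lattices, and low-discrepancy sets.

At $x=1$, the standard deviation allowed by the bound $F(x)/M_{\rm r}$ has logarithmic slope $-8/9$ in $M_{\rm r}$. Dávila-Kurbán et al. (2021) measured $-0.86$ for glasses with $x\approx0.6$–$1.2$, steeper than the $-2/3$ expected from surface scaling. The agreement is only suggestive, since their data are clustered and their catalogs need not attain the bound.

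## 4. A practical coupling

### 4.1. One subcatalog per cell

The convergence in Eq. (19) is slow. For moderate $M\ge2$ we suggest the simplest template, a single uniform point. Then $\lambda=-\ln(1-1/M)$ and $b^3=\lambda/n'$. This is jittered sampling with each cell given to a random subcatalog, together with the occasional extra points of step 3.

**Result 5.** *Put $\theta:=(M-1)\lambda$. For any placement of the grid and any bounded function $f$ of bounded support,*

$${\rm Var}\sum_{\mathbf y\in R}f(\mathbf y)=n_{\rm r}\left(\int f^2-\theta\int\bar f^{\,2}\right),\tag{23}$$

*where $\bar f$ is the cell-wise average of $f$. Moreover, $\psi_W\le1+(M-1)\lambda^2$ for every window and bin.*

*Proof.* Two subcatalogs never occupy the same cell. For $\mu\ne\nu$ we therefore have $\langle\delta^\mu(d\mathbf y)\delta^\nu(d\mathbf y')\rangle=-d\mathbf y\,d\mathbf y'$ within a cell, and zero across cells. This gives Eq. (23).

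Next, decompose $Q^\mu=\sum_{i,j}Q^\mu_{ij}$ over pairs of cells, and let $H_{ij}$ be the integral of $H$ over such a pair. By independence of the cells, only equal unordered pairs contribute to $\langle Q^\mu Q^\nu\rangle$. For $i\ne j$ we get $\langle Q^\mu_{ij}Q^\nu_{ij}\rangle=H_{ij}^2$. For $i=j$ the identity $(Q^\mu_{ii}-H_{ii})(Q^\nu_{ii}-H_{ii})=0$ gives $-H_{ii}^2$. Thus

$$\langle Q^\mu Q^\nu\rangle\le2\sum_{i,j}H_{ij}^2\le2b^6G=\lambda^2\,\frac{2G}{n'^2},$$

and Eq. (8) gives the bound. ∎

Given the data, the first term of Eq. (6) is a linear statistic of $R$. By Eq. (23) its variance never increases, for any data catalog and any linear combination of bins.

In the large-scale limit $\varphi=1-\theta\langle K\rangle$, where the average is over two uniform points of a cell. In a unit cube, the mean distance is 0.6617, the mean inverse distance is 1.8823, and the distance density for $s\le1$ is $4\pi s^2-6\pi s^3+8s^4-s^5$. With $u=\Delta/b$ this gives

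$$\langle K\rangle=\begin{cases}0.9412\,u-\dfrac{\pi u^3}{6}+\dfrac{\pi u^4}{10}-\dfrac{u^5}{15}+\dfrac{u^6}{210},&u\le1,\\[2mm]1-0.3309/u,&u\ge\sqrt3.\end{cases}\tag{24}$$

### 4.2. Values for the Minerva configuration

The Minerva mocks used by K19 contain about $4\times10^6$ objects in a cube of side $1500\,h^{-1}$Mpc. For $M_{\rm r}=M_{\rm s}=50$ this gives $a=1.59\,h^{-1}$Mpc, $b=2.57\,h^{-1}$Mpc, $\theta=0.990$, and $\psi_W\le1.02$.

**Table 1.** The factor $\varphi$ at this density, evaluated from Eqs. (16) and (24). Independent subcatalogs have $\varphi=1$.

| $\Delta$ [$h^{-1}$Mpc] | $x$ | lower bound $F(x)$ | bcc template, $M_{\rm s}\to\infty$ | one subcatalog per cell, $M_{\rm s}=50$ |
|---|---|---|---|---|
| 0.5 | 0.31 | 0.721 | 0.722 | 0.822 |
| 1 | 0.63 | 0.465 | 0.468 | 0.662 |
| 2 | 1.26 | 0.117 | 0.122 | 0.423 |
| 5 | 3.14 | – | – | 0.179 |
| 10 | 6.28 | – | – | 0.094 |

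For the $1\,h^{-1}$Mpc bins of K19, the simple coupling lowers $M_{\rm r}v$ from 3 to below 2.35, and no local coupling can go below 1.93. For $5\,h^{-1}$Mpc bins it gives less than 1.38.

The coupling also suppresses the clustering term in Eq. (13). Its structure factor is

$$S=1-\theta\prod_i{\rm sinc}^2\frac{bk_i}{2}\le1-\theta+\frac{\theta k^2b^2}{12}.$$

The contribution of every mode with $k\le0.2\,h\,{\rm Mpc}^{-1}$ is therefore reduced by a factor of more than 30.

## 5. Conclusions

The subcatalogs of a split random catalog need not be independent. Coupling them preserves the mean pair counts and the cancellation of edge terms, and requires no change to the pair-counting code.

For local couplings at large separations, the $RR$ noise is already minimal with independent subcatalogs. The $DR$ noise can be brought down to that of the best periodic pattern. For $x\le1$ that pattern is exactly the jellium ground state, and for $x\le3/2$ the bcc crystal is within 0.007 of the optimal factor. On average over separations, glasses and low-discrepancy catalogs of the same density cannot do appreciably better in a periodic box.

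We have not evaluated $\varphi_*$ for $x>3/2$, and at finite $M_{\rm s}$ we have bounded the optimum without determining it. Our results assume uniform selection inside the window and have not been tested on mocks. The lower bounds do not apply to methods that compute $DR$ without a reference catalog, such as analytic integration of the window (Breton & de la Torre 2021) or sampling of shells around the galaxies (Kerscher 2022).

## Appendix A: Derivations

### A.1. The large-scale limit (Result 1)

Draw a pair $(\mathbf y,\mathbf y')$ with density $H/G$, independently of the placement of the catalog, and use coordinates in the frame of the catalog. Let $\mathbb E$ average over the pair and the placement. Equations (8) and (9) give

$$\varphi_W=\int C(d\mathbf s')\ \mathbb E\,H(\mathbf y,\mathbf y'+\mathbf s').\tag{A.1}$$

Suppose $r-\Delta/2>3\ell$, and link any two of the four points in $\langle Q^\mu Q^\nu\rangle$ that are within $\ell$ of each other. Different connected groups are independent, and the two ends of a counted pair cannot lie in the same group. An isolated point contributes a factor of zero mean. Only the two pairings across $Q^\mu$ and $Q^\nu$ survive, so

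$$\psi_W=\frac1M\sum_{\mu,\nu}\mathbb E\iint C_{\mu\nu}(\mathbf y;d\mathbf s)\,C_{\mu\nu}(\mathbf y';d\mathbf s')\,H(\mathbf y+\mathbf s,\mathbf y'+\mathbf s').\tag{A.2}$$

Write $\mathbf y'-\mathbf y=(r+\tau)\mathbf e$ with $|\mathbf e|=1$. Let $\Gamma$ be the spherical mean of the overlap volume $|W_1\cap(W_1+\mathbf z)|$. It is continuous, and positive at $r_1$. We use four facts.

1. The density of $\tau$ on $[-\Delta/2,\Delta/2]$ is proportional to $(r+\tau)^2\,\Gamma((r+\tau)/T)$, and so tends uniformly to a constant.
2. In the survey frame, the marginal densities of $\mathbf y$ and $\mathbf y'$ are $O(T^{-3})$. The probability that either point lies within a fixed distance of the boundary therefore tends to zero.
3. Modulo the period lattice, $\mathbf y$ is uniform. The direction $\mathbf e$ is uniform, and $\mathbf y$, $\mathbf e$, and $\tau$ are independent. By the Riemann–Lebesgue lemma, applied to $e^{ir\mathbf q\cdot\mathbf e}$ for nonzero reciprocal lattice vectors $\mathbf q$, the point $\mathbf y'$ modulo the lattice becomes uniform and independent of all three. The joint density of $(\mathbf y,\mathbf y')$ modulo the lattice stays bounded, because $\mathbf y'-\mathbf y$ has density $O(r^{-2})$ on a shell that meets $O(r^2)$ period cells.
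4. For bounded $\mathbf s$ and $\mathbf s'$, the displaced pair has separation $r+\tau+\mathbf e\cdot(\mathbf s'-\mathbf s)+O(1/r)$.

We may therefore replace $H$ in Eqs. (A.1) and (A.2) by the indicator of $|\tau+\mathbf e\cdot(\mathbf s'-\mathbf s)|\le\Delta/2$, and average over the four variables independently. To justify this, first bound the indicator above and below by continuous functions. The integrand is then an integrable function of $(\mathbf y,\mathbf y')$ with values in the continuous functions of $(\mathbf e,\tau)$. Approximate it in $L^1$ by a continuous one; the density bound in fact 3 controls the error.

The cosine of the angle between $\mathbf e$ and a fixed vector is uniform on $[-1,1]$. The mean of the indicator is thus

$$\int_0^1\max\left(0,\,1-\frac{|\mathbf s'-\mathbf s|\,u}{\Delta}\right)du=K(|\mathbf s'-\mathbf s|).$$

Fourier transformation gives Eq. (12). For clustered data, the first point in Eq. (A.1) is also displaced, with the finite isotropic measure $\delta_0+n_{\rm d}\xi(s)\,d\mathbf s$. Dominated convergence then gives Eq. (13).

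### A.2. The function $g$

Use units with $a=1$. Let $B(s)$ be the mutual Coulomb energy of two uniform balls of unit radius and unit charge at distance $s$. Then $\hat B\ge0$. By Newton's theorem $B\le1/s$, with equality for $s\ge2$. Explicitly,

$$B(s)=\frac65-\frac{s^2}2+\frac{3s^3}{16}-\frac{s^5}{160}\quad(s\le2),\qquad\int\left(\frac1s-B\right)d^3s=\frac{4\pi}5.$$

Put $g:=K-xB/2$. It is continuous, has compact support, and satisfies $\hat g\le\hat K$ and $\hat g=O(k^{-4})$. Moreover,

$$g(0)=1-\frac{3x}5,\qquad n_{\rm r}\hat g(0)=\frac{3x}{10}-\frac{x^3}8,$$

whose difference is $F(x)$.

It remains to show that $g\ge0$, that is, $B\le2K/x$. At fixed $s$ the right side does not increase with $x$, so we may take $x=3/2$. For $s\ge3/2$ the claim is $B\le1/s$. For $s\le3/2$ it is $B\le4/3-4s/9$.

On $[0,1]$ this follows from

$$\frac2{15}-\frac{4s}9+\frac{s^2}2-\frac{3s^3}{16}\ge\frac1{720},$$

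which holds because the left side has derivative $-(3s/4-2/3)^2$ and equals $1/720$ at $s=1$. On $[1,3/2]$ we have $B''=(s-1)(8-s-s^2)/8\ge0$. The claim holds at both ends of this interval, and hence on all of it by convexity.

### A.3. The lower bound in Result 3

Restrict the randomly shifted union to a cube of volume $L^3=N/n_{\rm r}$. Let it have $Z$ points there, and put $\mathcal E:=\sum_{i,j}K_L(\mathbf y_i-\mathbf y_j)\ge0$. Since $K_L$ has zero mean,

$$\langle\mathcal E\rangle=N\int K_L(\mathbf s)\prod_{i=1}^3\left(1-\frac{|s_i|}L\right)C(d\mathbf s)=N\,[\varphi+o(1)].$$

Here we used that $K_L\to K$ uniformly on bounded sets, which follows from $\Phi_L(\mathbf s)=\Phi_1(\mathbf s/L)/L$. Similarly ${\rm Var}\,Z=O(N)$.

We now adjust the number of points to $N$. If $Z<N$, we add independent uniform points, which raises the mean of $\mathcal E$ by $(N-Z)K_L(0)$. If $Z>N$, we keep a random subset of $N$ points. Its mean energy is

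$$\eta\,\mathcal E+(N-\eta Z)K_L(0),\qquad \eta=\frac{N(N-1)}{Z(Z-1)},$$

where $\eta\le1$ and $N-\eta Z\le Z-N$.

In both cases the new mean is at most $\mathcal E+|Z-N|K_L(0)$. Every $N$-point pattern has energy at least $N\varphi_*$. Hence $N\varphi_*\le N[\varphi+o(1)]+O(N^{1/2})$, and $\varphi\ge\varphi_*$. The bound $\psi\ge1$ is part of Result 1.

### A.4. Attaining the bound

Choose $b=aM^{1/4}$, $\lambda=n_{\rm r}b^3/M$, and $\kappa=\lambda/(1-e^{-\lambda})=\langle J\rangle$. Then $\lambda=O(M^{-1/4})$ and $\kappa=1+O(\lambda)$. Dilate $X$ by $\kappa^{1/3}$. By the decomposition $K=\Delta/2s-w$, this changes $\varphi(X)$ by $O(\lambda)$. Below, $X$, $L$, and $\hat\rho$ refer to the dilated pattern.

The template is the part of $X$ that falls in the cell after a uniformly random shift and rotation. Its mean number of points is $m=M(1-e^{-\lambda})$, as required. Its actual number $Z$ is always $O(M^{3/4})$, so $Z\le M$ for large $M$.

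**The template.** Let $S_0(\mathbf q)$ be the variance of its Fourier transform, divided by $m$. Averaging over the shift gives

$$S_0(\mathbf q)=\frac{(2\pi)^3}{NL^3}\sum_{\mathbf k\ne0}|\hat\rho(\mathbf k)|^2\,\langle f_b(\mathbf q-\mathsf R\mathbf k)\rangle,\qquad f_b(\mathbf q):=\Big(\frac b{2\pi}\Big)^3\prod_i{\rm sinc}^2\frac{bq_i}2,$$

where $\mathsf R$ is the rotation and $f_b$ is a probability density. With $\bar f_b$ the spherical mean of $f_b$,

$$\int_{\mathbf q}\hat KS_0=\frac1{NL^3}\sum_{\mathbf k\ne0}|\hat\rho(\mathbf k)|^2\,(\hat K*\bar f_b)(k).\tag{A.3}$$

We have $\bar f_b(q)=O(b^{-1}q^{-4})$. Indeed, consider the part of the sphere where $|q_3|$ is the largest component. There the third factor is at most $12/(bq)^2$, the area element is at most $\sqrt3\,dq_1dq_2$, and the other two factors integrate to at most $(2\pi/b)^2$. In particular ${\rm Var}\,Z/m=S_0(0)=O(1/b)$.

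For $k\ge2\pi/L$ it follows that

$$(\hat K*\bar f_b)(k)-\hat K(k)=O(b^{-1}k^{-4}).\tag{A.4}$$

To see this, divide the integral over $\mathbf q$ into three regions.

- For $q\le\pi/L$, the linear Taylor term of $\hat K(\mathbf k-\mathbf q)$ averages to zero, and the remainder is $O(q^2k^{-4})$.
- For $q>\pi/L$ and $|\mathbf k-\mathbf q|\ge k/2$, both values of $\hat K$ are $O(k^{-4})$, and $\bar f_b$ has mass $O(1/b)$.
- For $|\mathbf k-\mathbf q|<k/2$, we have $\bar f_b=O(b^{-1}k^{-4})$, its mass is again $O(1/b)$, and $\hat K$ is integrable.

Since $|\hat\rho|\le N$ and $\sum k^{-4}$ converges, Eq. (A.3) equals $\varphi(X)+O(1/b)$.

**The added points.** Given the template, their Fourier transform has mean $(\kappa-1)Z\chi(\mathbf q)$, where $\chi$ is the cell average of $e^{-i\mathbf q\cdot\mathbf y}$ and $|\chi|\le1$. Its variance is at most $Z\langle(J-1)^2\rangle=O(\lambda)Z$. The law of total variance and the Cauchy–Schwarz inequality give

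$$\kappa S=S_0+O(\lambda)\,(1+S_0^{1/2}),$$

uniformly in $\mathbf q$. Integrating against $\hat K$ proves the first part of Eq. (19).

The same argument applies with $\hat KP$ in place of $\hat K$, because $P$ is bounded and continuous. Dominated convergence then replaces Eq. (A.4), and we obtain the limit of $\varphi_{\rm cl}$ stated in Sect. 3.2.

**The $RR$ term.** The subcatalogs are exchangeable, so $\hat C_{\mu\nu}=(S-1)/(M-1)$ for $\mu\ne\nu$. Also, $S$ is at most the mean square number of points in a cell divided by the mean number, which is $O(M^{3/4})$. Therefore

$$\psi-1=\frac1{M-1}\int_{\mathbf k}\hat K\,(S-1)^2\le\frac{1+\varphi\,\sup S}{M-1}=O(M^{-1/4}).$$

### A.5. Arbitrary catalogs at finite separation (Result 4 (ii))

The error $G\varepsilon$ is $-2(\delta_D,H\delta_R)$ plus a term that does not depend on the data. The two are orthogonal, which gives $\Delta{\rm var}\ge2p\,\varphi_W/M_{\rm r}$.

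Let $\Theta_r$ be the indicator of the shell, whose volume is $V_r=4\pi\Delta(r^2+\Delta^2/12)$. By Parseval's identity,

$$\overline{\varphi_W}=\frac1{NL^3}\sum_{\mathbf k\ne0}\mathcal K(k)\,\langle|\hat\rho(\mathbf k)|^2\rangle,\qquad\mathcal K(k):=\frac{\int_{r_0}^{2r_0}\hat\Theta_r(k)^2\,dr}{\int_{r_0}^{2r_0}V_r\,dr}.$$

In view of Eq. (18), it suffices to show that $\mathcal K\ge(1-A_0a/r_0)\,\hat g$ for all $k>0$.

Direct integration gives

$$\hat\Theta_r(k)=\frac{4\pi\Delta}{k}\left[r\,{\rm sinc}\frac{k\Delta}2\,\sin kr+\beta(k)\cos kr\right],$$

where $\beta$ does not depend on $r$. Hence

$$\mathcal K(k)\ge\frac{\hat K(k)\,\omega(kr_0)}{1+\Delta^2/(12r_0^2)},\qquad\omega(t):=\frac67\min_{\beta}\int_1^2(u\sin tu+\beta\cos tu)^2du.$$

The function $\omega$ is continuous and positive for $t>0$. Expansion shows that $\omega(t)/t^2$ has a positive limit as $t\to0$. Integration by parts shows that $\omega(t)=1+O(1/t)$ as $t\to\infty$. In particular, $\omega(t)\ge{\rm const}\cdot\min(t^2,1)$.

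Let $0<c_1\le1$ and $r_0\ge a/c_1$. For $k\le c_1/a$ we have $k\Delta/2\le3/4$, and so

$$\mathcal K\ge c_2\,\Delta\min(r_0^2,k^{-2})\ge c_2\,\Delta\,a^2/c_1^2,$$

with an absolute constant $c_2>0$. Since $\hat g(k)\le\hat g(0)\le2\pi\Delta a^2/5$, a small enough absolute $c_1$ gives $\mathcal K\ge\hat g$ in this range.

For $k\ge c_1/a$, the estimate of $\omega$ gives $\mathcal K\ge(1-A_0a/r_0)\hat K$ for a large enough absolute $A_0\ge1/c_1$. Because $\hat K\ge\hat g$ and $\mathcal K\ge0$, the required inequality holds in both ranges, and Eq. (22) follows.
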